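# Tight Discernability Bounds for Entropy (l, α)-Diversity with Multiple Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropy $(l,\alpha)$-diversity, introduced by Sun, Li and Wang, can be enforced only on tables whose entropy is at least $\ln l$. This condition does not say how useful the release can be. We determine the worst case for tables with $d$ sensitive attributes, each protected separately and each of entropy at least $\ln l+\delta$. Fix $\alpha$, $l\ge2$ and $k>l$ weighted categories. For all $d$ and all sufficiently small $\delta$, the worst-case optimal discernability per record has order $(\sqrt d/\delta)\ln(e/(d\delta^2))$ when $d\delta^2\le1$, and order $\delta^{-2}\ln(ed\delta^2)$ otherwise. The lower bound is unconditional and holds for every algorithm. The upper bound is attained by a randomized top-down algorithm that is free to choose the groups. For one attribute we also find the exact limit of $\delta$ times the worst-case average group size. For $l=2$, this limit is zero with three categories, and it is the logarithm of the golden ratio with four.

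## 1 Introduction

A publisher of microdata usually divides the records into groups whose members cannot be told apart by their quasi-identifier (QI) attributes. The $l$-diversity principle [10] asks for varied sensitive values in each QI-group. Sun, Li and Wang [15] strengthen it by sorting the values into weighted categories and requiring total weight at least $\alpha$ in each group. Their entropy variant also requires the categories in each group to have entropy at least $\ln l$.

They prove NP-hardness, give a top-down heuristic, and evaluate it experimentally. Two of their utility measures, the discernability metric [1] and the normalized average group size [6], depend only on the sizes of the groups. Their directions for future work include multiple sensitive attributes and a comparison with $t$-closeness [7].

### 1.1 Motivation

When a heuristic returns large groups, the cause may be the heuristic or the privacy model. To tell which, we need to know how small the groups can be made. Earlier work leaves this open for the entropy model.

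**Frequency $l$-diversity:** If no value occupies more than a $1/l$ fraction of the table, then groups of fewer than $2l$ records suffice [16]. Here feasibility alone guarantees small groups.

**Entropy $(l,\alpha)$-diversity:** The whole table must have entropy at least $\ln l$ [10, 15]. This condition gives no bound on group sizes. Section 2 shows a feasible table of 1219 records that cannot be divided at all.

**Multiple sensitive attributes:** Machanavajjhala et al. [10] observe that groups must grow with the number of protected attributes, without determining the rate.

We find the rate when each of $d$ attributes is protected separately and has entropy at least $\ln l+\delta$. It is

$$
g(d,\delta)=\begin{cases}\dfrac{\sqrt d}{\delta}\,\ln\dfrac{e}{d\delta^2}&\text{if } d\delta^2\le 1,\\[3mm] \dfrac{1}{\delta^{2}}\,\ln(ed\delta^2)&\text{if } d\delta^2\ge1.\end{cases}
$$

For fixed model parameters and small $\delta$, we construct tables in which every release puts a constant fraction of the records into groups of size $\Omega(g(d,\delta))$ (Theorem 1). If groups may be chosen freely, size $O(g(d,\delta))$ always suffices (Theorem 2). On our hard tables, the distinct model, the recursive model with $c=3$, and $t$-closeness for fixed $t$ need only groups of size $O(\ln 2d)$ (Corollary 2). For $d=1$ the average group size behaves differently, and its constant is governed by irrational double roots of integer polynomials (Theorem 3).

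## 2 Preliminaries

Let $T$ be a table with $n$ records, arbitrary QI attributes and $d\ge1$ sensitive attributes. As in [15], each sensitive domain is divided into categories $1,\dots,k$ with weights $0=w_1<w_2<\dots<w_k=1$. Both weight schemes of [15] have this form.

Throughout, the integers $k>l\ge2$, the real $\alpha\ge0$ and the weights are fixed. Constants may depend on them, but never on $n$, $d$ or $\delta$. We do not optimize the constants in Theorems 1 and 2.

For a nonnegative vector $y$, let $|y|$ be the sum of its entries and $H(y)$ the entropy of $y/|y|$, in natural logarithms.

**Definition 1 (entropy $(l,\alpha)$-diversity)** *A set of records is* valid *if, in every sensitive attribute, it has at least $l$ distinct values, total weight at least $\alpha$, and a vector $y$ of category counts with $H(y)\ge\ln l$. A* release *is a partition of $T$ into valid QI-groups.*

For $d=1$ this is Definition 5 of [15].

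**Definition 2 (slack)** *$T$ has* slack $\delta$ *if $T$ is valid and every sensitive attribute has entropy at least $\ln l+\delta$ on $T$.*

For example, Table 1 uses the four categories of [15]. For $l=\alpha=2$ it has positive slack. Distinct $(2,2)$-diversity allows 233 groups, each with four or five Non Secret records and one other record. Section 5 shows that its only entropy $(2,2)$-diverse release is a single group.

| Top Secret | Secret | Less Secret | Non Secret |
|---|---|---|---|
| 55 | 89 | 89 | 986 |

Table 1: Category counts of a table that cannot be divided

Put $\Phi(y)=|y|(H(y)-\ln l)$ and $\Phi(0)=0$. For a distribution $p$ and a vector $y$ that vanishes wherever $p$ does, put

$$L_p(y)=\sum_{c:\,p_c>0} y_c\ln\frac1{l\,p_c}.$$

**Proposition 1** *Let $y,y'$ be nonnegative and nonzero.*

*(a) $L_p(y)=\Phi(y)+|y|\,\mathrm{KL}(y/|y|\,\|\,p)\ge\Phi(y)$, with equality only if $y/|y|=p$.*

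*(b) $\Phi(y+y')\ge\Phi(y)+\Phi(y')$.*

*(c) There is a constant $n_*$ such that a set of at least $n_*$ records is valid whenever $\Phi\ge0$ in every attribute.*

**Proof:** Part (a) follows by expanding the Kullback–Leibler divergence. For (b), apply (a) with $p=(y+y')/|y+y'|$. For (c), entropy at least $\ln l$ forces at least $l$ categories, and hence $l$ values. The distributions with such entropy form a compact set on which the mean weight is positive, so the mean weight is bounded away from zero. ■

### 2.1 Utility measurement

The discernability of a release is $\mathrm{DM}=\sum_G|G|^2$. The measure CAVG is the average group size divided by a normalizing constant, which we omit. We always have

$$\text{average group size}\ \le\ \mathrm{DM}/n\ \le\ \text{largest group size}.$$

Every generalization or suppression induces a partition, so our lower bounds hold for all QI values and hierarchies. Our upper bounds assume that any partition may be published, as in bucketization [16].

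## 3 A family of hard tables

The construction has two ingredients. An imbalance between two common categories can be absorbed only by groups that contain a rare category. A family of sign vectors then prevents the records with rare categories from being spread over many groups.

Call $\sigma\in\{\pm1\}^{2\rho}$ *balanced* if its entries sum to zero.

**Lemma 1** *Let $1\le b\le\rho$ be integers and $\gamma=\frac1{12}\sqrt{b/\rho}$. There is a family of at most $6\rho\,64^b$ balanced vectors, closed under negation, such that every nonnegative integer vector $u$ of length $2\rho$ with $|u|\le\rho$ satisfies $\langle\sigma,u\rangle\le-\gamma|u|$ for some member $\sigma$.*

**Proof:** Fix $u\ne0$. Pair the $2\rho$ indices so that each pair contains at most one index in the support of $u$. Choose a balanced $\sigma$ uniformly, and call a pair *split* if its signs differ. Each pair is split with probability at least $1/2$. Hence, with probability at least $1/3$, the split pairs carry at least $|u|/4$ of the mass of $u$.

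Condition on such a set of split pairs. Their orientations are uniform, mutually independent, and independent of the signs on the other pairs. The contribution of the other pairs to $\langle\sigma,u\rangle$ is symmetric, so it is nonnegative with probability at least $1/2$.

Divide the split pairs into $b$ blocks of at most $2\rho/b$ pairs. A block with mass vector $a$ contributes a symmetric variable $X$ with $\mathbb EX^2=\|a\|_2^2$ and $\mathbb EX^4\le3\|a\|_2^4$. By the Paley–Zygmund inequality applied to $X^2$, with probability at least $3/32$,

$$X\ge\tfrac12\|a\|_2\ge\tfrac12|a|\sqrt{b/(2\rho)}.$$

The blocks are independent. Therefore $\langle\sigma,u\rangle\ge\frac18|u|\sqrt{b/(2\rho)}\ge\gamma|u|$ with probability at least $\frac16(3/32)^b\ge64^{-b}$.

Sample $3\rho\,64^b$ vectors independently. There are $\binom{3\rho}{\rho}\le8^\rho$ choices of $u$, so the probability that all samples fail for some $u$ is at most $8^\rho e^{-3\rho}<1$. Take a successful sample and add the negatives of its vectors. ■

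Fix the constants

$$\varepsilon=\frac1{48(l+1)},\qquad K=\lceil e^{24/\varepsilon}\rceil,\qquad c_0=\frac{\varepsilon}{24(l+1)}.$$

**Lemma 2** *Let $1\le b\le\rho$ and $m\ge K\rho$ be integers, and suppose that $d\ge6\rho\,64^b$ or $\rho=1$. There are arbitrarily large tables with $d$ sensitive attributes and slack*

$$c_0\sqrt{b\rho}\;\frac{\ln(m/\rho)}m$$

*such that every release puts at least $n/(32(l+1))$ records into groups of size at least $m/64$.*

**Proof:** Let $\gamma$ be as in Lemma 1, $\Lambda=\ln(m/\rho)$ and $F=\varepsilon\gamma\rho\Lambda$. Then $2\le F\le\rho\Lambda/2$.

*The category counts.* For an integer $0\le\Delta\le m/4$, let $x(\Delta)$ have $m+\Delta$ records in category 1, $m-\Delta$ in category 2, $m$ in each of categories $3,\dots,l$, and $\rho$ in category $l+1$. We call category $l+1$ *rare*. The total is $n_0=lm+\rho\le(l+1)m$. Direct calculation gives

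$$\Phi(x(0))=lm\ln\Big(1+\frac\rho{lm}\Big)+\rho\ln\Big(\frac m\rho+\frac1l\Big)\in[\rho\Lambda,\,2\rho\Lambda],$$

$$\Phi(x(0))-\Phi(x(\Delta))=(m+\Delta)\ln\Big(1+\frac\Delta m\Big)+(m-\Delta)\ln\Big(1-\frac\Delta m\Big)\in\Big[\frac{\Delta^2}m,\frac{2\Delta^2}m\Big].$$

The second expression has derivative at most $\ln(5/3)<1$ in $\Delta$. At $\Delta=\lfloor m/4\rfloor$ it is at least $m/25>2\rho\Lambda$. So there is a least $\Delta\le m/4$ with $\Phi(x(\Delta))\le F$. For this $\Delta$, the vector $x=x(\Delta)$ satisfies

$$F/2\le\Phi(x)\le F,\qquad 2\Delta\ge\sqrt{m\rho\Lambda}.\tag{1}$$

*The table.* Let $\sigma^1,\dots,\sigma^d$ list the family of Lemma 1, with repetitions if necessary. If $\rho=1$ and $d\ge2$, use the family $\{\pm(1,-1)\}$, which has the same property. If $d=1$, use $\sigma^1=(1,-1)$.

Create $2\rho$ *special* records. In attribute $i$, special record $j$ has the rare category if $\sigma^i_j=1$, and category 1 otherwise. Add *ordinary* records, each with the same category in all attributes, until every attribute has count vector $x$. This is possible because each $\sigma^i$ is balanced.

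Let $T$ consist of $\nu$ copies of these records, for any large $\nu$, so that $n=\nu n_0$. By (1) and Proposition 1(c), $T$ has the stated slack. Fix any release of $T$.

*The rare records lie in few groups.* We divide the groups into *heavy* and *light* ones so that:

(i) there are at most $2\nu$ heavy groups;

(ii) the light groups together contain at most $2\varepsilon\nu\rho$ records that are rare in attribute 1.

If $d=1$, call a group heavy when it contains a rare record. Both properties are then immediate.

Let $d\ge2$. For a group $G$, let $u_j$ count its copies of special record $j$, and call $G$ heavy if $|u|>\rho$. This gives (i). Put $p=x/n_0$, and let $y^i$ be the count vector of $G$ in attribute $i$. The coefficient of category $l+1$ in $L_p$ exceeds that of category 1 by $\Lambda'=\ln((m+\Delta)/\rho)\ge\Lambda$. Hence

$$0\le\Phi(y^i)\le L_p(y^i)=A(G)+\tfrac12\Lambda'\langle\sigma^i,u\rangle.$$

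Here $A(G)$ charges each ordinary record its own coefficient, and each special record the mean of the two coefficients. Thus $A$ is additive and independent of $i$, and $A(T)=\nu\Phi(x)\le\nu F$.

Closure under negation gives $A(G)\ge0$ for every group. For a light group, the property in Lemma 1 gives $A(G)\ge\gamma\Lambda|u|/2$. So the light groups contain at most $2\nu F/(\gamma\Lambda)=2\varepsilon\nu\rho$ special records, proving (ii).

*The heavy groups are large.* Let $y$ be the count vector, in attribute 1, of a nonempty union of groups. Put $j=y_{l+1}$ and $s=|y|-j$. By Proposition 1(b) and Pinsker's inequality,

$$0\le\Phi(y)=-\sum_{c\le l}y_c\ln\frac{l y_c}{s}+s\ln\frac{|y|}s+j\ln\frac{|y|}{lj}\le-\frac{(y_1-y_2)^2}{2s}+\psi(j),$$

where $\psi(j)=j\ln(en/j)$ and $\psi(0)=0$. Therefore

$$(y_1-y_2)^2\le2|y|\,\psi(j),\tag{2}$$

which also holds for the empty union. The function $\psi$ increases on $[0,n]$. The choice of $K$ gives $\psi(\nu\rho)\le2\nu\rho\Lambda$ and $\psi(2\varepsilon\nu\rho)\le6\varepsilon\nu\rho\Lambda$.

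Let $W$ be the number of records in heavy groups. Apply (2) to the union of the light groups and to the union of the heavy groups. Their values of $y_1-y_2$ sum to $2\nu\Delta$, so (1) gives

$$\nu\sqrt{m\rho\Lambda}\le\sqrt{12\varepsilon n\nu\rho\Lambda}+\sqrt{4W\nu\rho\Lambda}.$$

Since $12\varepsilon n\le\nu m/4$, we obtain $W\ge\nu m/16$. By (i), heavy groups of size below $m/64$ hold at most $\nu m/32$ records. The other heavy groups hold at least $\nu m/32\ge n/(32(l+1))$ records. ■

**Theorem 1** *Fix $k>l\ge2$, $\alpha$ and the weights. There are constants $c_1,\delta_0>0$ such that, for every $d\ge1$ and $0<\delta\le\delta_0$, there are arbitrarily large tables with $d$ sensitive attributes and slack $\delta$ for which every release puts at least $n/(32(l+1))$ records into groups of size at least $c_1g(d,\delta)$.*

**Proof:** It suffices to choose parameters in Lemma 2 that give slack $\delta$ and $m=\Omega(g(d,\delta))$. Let $\delta_0=c_0/K$ and $\rho_0=\lfloor(\delta_0/\delta)^2\rfloor\ge1$.

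*Case 1: $d\ge384\rho_0$.* Let $b\ge1$ be the largest integer with $6b\rho_0\,64^b\le d$. Take $\rho=b\rho_0$ and $m=K\rho$. The slack is at least $c_0/(K\sqrt{\rho_0})\ge\delta$, and $m=\Omega(b/\delta^2)$.

If $d\delta^2\le1$, then $g(d,\delta)\le2/\delta^2$. Otherwise the maximality of $b$ gives $d\delta^2<6(b+1)64^{b+1}$, so $g(d,\delta)=O(b/\delta^2)$.

*Case 2: $d<384\rho_0$.* Now $d\delta^2<1$. Take $b=1$ and $\rho=\max(1,\lfloor d/384\rfloor)$, so that $d/768\le\rho\le\min(d,\rho_0)$. Put

$$X=\frac{c_0}{\delta\sqrt\rho}\ge K,\qquad m=\rho\lfloor X\ln X\rfloor.$$

Since $X\le m/\rho\le X\ln X$, the slack is at least $c_0/(X\sqrt\rho)=\delta$. Also $\ln(e/(d\delta^2))\le1+2\ln(X/c_0)=O(\ln X)$. Hence $m\ge c_0\sqrt\rho\,\ln X/(2\delta)=\Omega(g(d,\delta))$. ■

## 4 The anonymization algorithm

Like the algorithm of [15], ours starts from one group and works downwards. Each step cuts a group nearly in half while losing little entropy in any attribute. The constant $C$ is fixed in the proof of Theorem 2.

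**Algorithm 1: Top-down halving**

1. let $\mathcal P\leftarrow\{T\}$ and $B\leftarrow C\,g(d,\delta)$
2. while some $G\in\mathcal P$ has more than $B$ records
3. &emsp;replace $G$ by the two parts given by Lemma 4
4. return $\mathcal P$

We use the following partial colouring theorem.

**Lemma 3 (Lovett and Meka [9])** *Let $v_1,\dots,v_M\in\mathbb R^s$, $\chi^0\in[-1,1]^s$ and $\theta>0$. Let $\lambda_j\ge0$ satisfy $\sum_j e^{-\lambda_j^2/16}\le s/16$. In expected time polynomial in $s$, $M$ and $1/\theta$, one can find $\chi\in[-1,1]^s$ such that $|\langle\chi-\chi^0,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$, and at least $s/2$ entries of $\chi$ have absolute value at least $1-\theta$.*

Define

$$\tau(n)=\frac{\sqrt d}{n}\ln\frac{en}d\quad(n\ge d),\qquad\tau(n)=\sqrt{\frac{\ln(ed/n)}n}\quad(n\le d).$$

**Lemma 4** *There is a constant $C_1$ such that any set of $n\ge96$ records can be cut, in expected polynomial time, into two parts of sizes between $n/3$ and $2n/3$ with the following property. In each part and each attribute, the entropy falls by at most $C_1\tau(n)$, and every category frequency changes by at most $C_1\tau(n)$.*

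**Proof:** A *class* is the set of records with a given category in a given attribute. There are at most $kd$ nonempty classes. Give every record the colour $\chi=0$, and call a record *free* while its colour has absolute value below $1-1/n$.

While the number $s$ of free records is at least 32, apply Lemma 3 to their colours with $\theta=1/n$. Use the all-ones vector with parameter $0$, and the indicator of the free part of each class with parameter

$$\lambda(s)=4\sqrt{\max\{0,\ln(32kd/s)\}}.$$

The hypothesis holds because $1+s/32\le s/16$. Each round at least halves $s$.

Finally, round each colour to a nearest sign and cut according to the signs. Rounding changes any sum of colours by at most 32. So the sum of all colours is at most 32 in absolute value, which gives the stated sizes. The sum $\chi(A)$ over a class $A$ of size $a\ge1$ satisfies

$$|\chi(A)|\le32+\sum_{\text{rounds}}\lambda(s)\sqrt{\min(a,s)}.$$

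We have $\sqrt{\min(a,s)}\,\ln(en/a)\le2\sqrt s\,\ln(en/s)$. This is clear for $a\ge s$, and for $a<s$ it follows from $\sqrt a\ln(s/a)\le\sqrt s$. Hence

$$|\chi(A)|\ln\frac{en}a\le32\ln(en)+2\sum_{\text{rounds}}\lambda(s)\sqrt s\,\ln\frac{en}s.$$

Only rounds with $s\le s_0=\min(n,32kd)$ contribute, and at most one has $s$ in $(2^{-j-1}s_0,\,2^{-j}s_0]$. The last sum is therefore at most

$$4\sqrt{s_0}\sum_{j\ge0}2^{-j/2}\Big(\ln\frac{32kd}{s_0}+j+1\Big)^{1/2}\Big(\ln\frac{en}{s_0}+j+1\Big)=O(n\tau(n)).$$

Since also $\ln(en)\le2n\tau(n)$, we obtain

$$|\chi(A)|\ln(en/a)=O(n\tau(n)).\tag{3}$$

Fix an attribute with count vector $x$, and let $y$ be its count vector in one part. The entry of $2y$ for class $A$ is $a\pm\chi(A)\in[0,2a]$, and $n'=2|y|$ is within 32 of $n$. With (3), this proves the claim on frequencies.

For the entropy, put $f(v)=v\ln(n/v)$. If $0\le v\le a$, then $f(v)\ge f(a)-(a-v)\ln(n/a)$. If $a\le v\le2a$, then $f(v)\ge f(a)-v\ln(v/a)\ge f(a)-2(v-a)$. Summing over the classes of this attribute gives

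$$n'H(y)=\sum_cf(2y_c)+n'\ln\frac{n'}n\ge nH(x)-2\sum_A|\chi(A)|\ln\frac{en}{|A|}-32.$$

Now use (3), $nH(x)\ge n'H(x)-32\ln k$ and $n'\ge2n/3$. ■

**Theorem 2** *Fix $k>l\ge2$, $\alpha$ and the weights. For a suitable constant $C$ and all $d\ge1$ and $0<\delta\le1$, Algorithm 1 partitions any table, in expected polynomial time, into groups of size at most $C\,g(d,\delta)$. In every group, all category frequencies are within $\delta$ of those of the table. If the table has slack $\delta$, the partition is a release.*

**Proof:** Write $g=g(d,\delta)\ge1/\delta$ and $z=d\delta^2$. We first show that

$$\tau(\mu g)\le2\delta/\sqrt\mu\qquad\text{for all }\mu\ge1.\tag{4}$$

- If $z\le1$, then $g\ge d$ and $\ln(eg/d)\le2\ln(e/z)$. So $\tau(\mu g)\le\delta(2+\ln\mu)/\mu\le2\delta/\sqrt\mu$.
- If $z\ge1$ and $\mu g\le d$, then $\tau(\mu g)^2\le\ln(ez)/(\mu g)=\delta^2/\mu$.
- If $z\ge1$ and $\mu g\ge d$, then the inequality $\ln(ev)\le2\sqrt v$ gives $\tau(\mu g)\le2/\sqrt{\mu g}\le2\delta/\sqrt\mu$.

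Take $C=\max\{96,\,3n_*,\,(11C_1)^2\}$. If no cut is made, there is nothing to prove. Otherwise every output group has more than $B/3\ge n_*$ records. Its ancestors, starting from its parent, have sizes above $B,\ \frac32B,\ (\frac32)^2B,\dots$. By Lemma 4 and (4), the total loss of entropy and the total change of any frequency are each at most

$$\frac{2C_1\delta}{\sqrt C}\sum_{j\ge0}(2/3)^{j/2}\le\delta.$$

Proposition 1(c) completes the proof. ■

**Corollary 1** *For $d\ge1$ and $0<\delta\le\delta_0$, the supremum over tables with slack $\delta$ of the least possible $\mathrm{DM}/n$ is $\Theta(g(d,\delta))$. The same holds for the largest group size.*

We can now compare the models on a single table. Recursive $(c,l,\alpha)$-diversity [15] replaces the entropy condition by $r_1<c(r_l+\dots+r_k)$, where $r_1\ge\dots\ge r_k$ are the sorted category counts. The experiments of [15] use $c=3$.

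**Corollary 2** *Fix $t>0$. Each table constructed for Theorem 1 has a partition into groups of size $O_t(\ln2d)$ that satisfies, in every attribute, distinct $(l,\alpha)$-diversity, recursive $(3,l,\alpha)$-diversity, and $t$-closeness of the categories in total variation distance.*

**Proof:** Put $\mu=m/n_0\ge1/(l+1)$. In each attribute, categories $1,\dots,l$ have frequency at least $3\mu/4$, and no category has frequency above $5\mu/4$. Run Algorithm 1 with a constant $\eta<\min\{t/k,\,1/(4(l+1))\}$ in place of $\delta$. The groups have size $O(g(d,\eta))=O_t(\ln2d)$.

Each group is $t$-close and contains $l$ categories. It meets the recursive condition because $5\mu/4+\eta<3(3\mu/4-\eta)$. If a cut was made, each group has more than $1/\eta$ records, of which at least a $\mu/2$ fraction lie in category 2. Its weight is then at least $\alpha$ once $\eta$ is small enough. ■

## 5 The average group size for one attribute

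Theorem 1 allows many small groups beside the large ones, so it does not determine CAVG. In this section $d=1$. Let $\mathrm{Avg}(\delta)$ be the supremum, over tables with slack $\delta$, of the least average group size of a release.

**Definition 3 (critical number)** *An irrational $\xi>1$ is* critical *if there are integers $a_1,\dots,a_h$, with $h\le k$ and greatest common divisor 1, such that*

$$\sum_i\xi^{a_i}=l,\qquad\sum_ia_i\xi^{a_i}=0.\tag{5}$$

*Let $\xi(k,l)$ be the supremum of the critical numbers, or 1 if there are none.*

Some $a_i$ must be positive, so $\xi(k,l)\le l$.

**Theorem 3** *For one sensitive attribute and fixed $k>l\ge2$, $\alpha$ and weights,*

$$\lim_{\delta\to0}\ \delta\cdot\mathrm{Avg}(\delta)=\ln\xi(k,l).$$

**Proof:** "≥" Let $\xi$ be critical, and put $p_i=\xi^{a_i}/l$ for $i\le h$. By (5), $p$ is a distribution with $\Phi(p)=0$. It is not rational, since the $a_i$ have greatest common divisor 1. By Proposition 1(a), every valid group $y$ on these categories has $L_p(y)>0$. But $L_p(y)$ is an integer multiple of $\ln\xi$. Hence

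$$\text{a release of a table with count vector }x\text{ has at most }L_p(x)/\ln\xi\text{ groups.}\tag{6}$$

The $a_i$ are not all equal, so there is a vector $v$ on these categories with $\sum v_i=0$ and $L_p(v)=1$. For small $\theta$ we have $L_p(p+\theta v)=\theta$ and $\Phi(p+\theta v)=\theta-O(\theta^2)$.

Fix $\eta>0$ and take $\theta=(1+\eta)\delta$. For small $\delta$, a rational distribution $q$ close enough to $p+\theta v$ has $\Phi(q)>\delta$ and $L_p(q)<(1+2\eta)\delta$. Applying (6) to large tables with distribution $q$ gives $\delta\cdot\mathrm{Avg}(\delta)\ge\ln\xi/(1+2\eta)$.

"≤" Fix $\lambda>\ln\xi(k,l)$. We claim that every distribution $p$ with $H(p)=\ln l$ admits an integer vector $y_p\ge0$, supported within the support of $p$, with

$$|y_p|\ge n_*,\qquad\Phi(y_p)\ge0,\qquad L_p(y_p)<\lambda.$$

If $p$ is rational, take a multiple of $p$. Otherwise the values of $L_p$ on integer vectors form a nonzero subgroup of $\mathbb R$. This subgroup is either dense or equal to $(\ln\xi)\mathbb Z$ for some $\xi>1$. In the latter case $lp_i=\xi^{a_i}$ on the support of $p$, and $\xi$ is critical. In both cases some integer vector $z$ has $0<L_p(z)<\lambda$.

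By Dirichlet's simultaneous approximation theorem, there are integers $Q\to\infty$ and integer vectors $v_Q$ with $v_Q-Qp\to0$. For large $Q$, the vector $y=v_Q+z$ is nonnegative and has the same support as $p$. Since $L_p(p)=0$, we have $L_p(y)\to L_p(z)$. Since $y/|y|=p+O(1/Q)$, Proposition 1(a) gives $\Phi(y)=L_p(y)-O(1/Q)$. This proves the claim.

Suppose that $x$ is a count vector with $x/|x|$ close enough to $p$ and $|x|$ large enough. Then $x-y_p$ is positive on the support of $p$, and its distribution $q$ has $L_q(y_p)<\lambda$ by continuity. Thus

$$\Phi(x-y_p)\le\Phi(x)\le L_q(x)=\Phi(x-y_p)+L_q(y_p)<\Phi(x-y_p)+\lambda.$$

Finitely many such neighbourhoods cover the compact set $\{p:H(p)=\ln l\}$. They also cover all distributions with entropy in $[\ln l,\ln l+\delta_1]$, for some $\delta_1>0$. So there are $n_1\ge n_*$ and $B_1$ with the following property. From any table with at least $n_1$ records and entropy in that interval, we can remove a valid group of at most $B_1$ records, lowering $\Phi$ by an amount in $[0,\lambda)$.

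Let $\delta_2=\min\{1,\,\delta_1/2,\,\lambda/(2B_1),\,\lambda/(2n_1)\}$. Consider a valid table of entropy $\ln l+\delta'$, where $\delta'\ge\delta$.

- If $\delta'>\delta_2$, Theorem 2 gives groups of size at most $C\,g(1,\delta_2)$. This is below $\lambda/\delta$ for small $\delta$.
- If $n\delta'\le\lambda$, the whole table is a group of size at most $\lambda/\delta$.
- Otherwise remove $\lceil n\delta'/\lambda\rceil-1$ groups in turn. The remainder always has at least $n/2\ge n_1$ records and $0\le\Phi\le n\delta'$, so its entropy stays in the required interval. With the final remainder, we obtain at least $n\delta/\lambda$ valid groups.

Hence $\mathrm{Avg}(\delta)\le\lambda/\delta$ for small $\delta$. ■

**Proposition 2** *Let $\varphi=(1+\sqrt5)/2$. Then (a) $\xi(k,l)\ge\varphi$ whenever $k\ge l+2$; (b) $\xi(4,2)=\varphi$; (c) $\xi(3,2)=1$.*

**Proof:** (a) The identity

$$X^6-2X^5+2X+1=(X^2-X-1)^2(X^2+1)$$

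shows that $\varphi$ is a double root of $X+2X^{-4}+X^{-5}-2$. Use the exponents $1,-4,-4,-5$ and $l-2$ zeros.

For the other parts, note that when $l=2$, (5) forces one exponent to be positive and all the others to be negative.

(b) Suppose that $\xi>\varphi$ is critical. Since $\xi^2>2$, the positive exponent is 1. Write the others, at most three in number, as $-b_i$. By (5),

$$\sum_i(b_i-2)\xi^{-b_i}=3\xi-4>3\varphi-4=4\varphi^{-4}+3\varphi^{-5}.$$

Over positive integers $b$, the quantity $(b-2)\varphi^{-b}$ is largest at $b=4$ and second largest at $b=5$. The inequality therefore forces $(b_1,b_2,b_3)=(4,4,4)$. Then (5) gives $\xi=8/5$, a contradiction.

(c) Suppose that $\xi$ is critical, with positive exponent $a$. The first equation of (5) makes $\xi$ an algebraic integer. If all negative exponents equal $-b$, then (5) gives $\xi^a=2b/(a+b)$. This would be a rational algebraic integer strictly between 1 and 2, which is impossible.

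So the exponents are $a,-b,-c$ with $0<b<c$, and $\xi$ is a root of $X^{a+c}-2X^c+X^{c-b}+1$. It is thus a unit, and has a conjugate $\zeta$ with $|\zeta|<1$. This conjugate also satisfies (5), whence

$$(a+b)\zeta^{-b}+(a+c)\zeta^{-c}=2a,\qquad(a+c)\zeta^a+(c-b)\zeta^{-b}=2c.$$

Since $|\zeta|^{-c}>|\zeta|^{-b}$, the first equation gives $(c-b)|\zeta|^{-b}<2a$. The second then gives $2c<(a+c)+2a$, so $b<c<3a$. With $s=\xi^a$, the AM–GM inequality yields

$$2=\xi^a+\xi^{-b}+\xi^{-c}>s+2s^{-3}\ge4(2/27)^{1/4}>2,$$

a contradiction. ■

For $l=2$, the worst-case average group size is therefore $o(1/\delta)$ with three categories and $(\ln\varphi+o(1))/\delta$ with four.

**Example:** List the counts of Table 1 as $x=(55,89,89,986)$, and let $p=\frac12(\varphi^{-5},\varphi^{-4},\varphi^{-4},\varphi)$. Then

$$L_p(x)=(5\cdot55+4\cdot89+4\cdot89-986)\ln\varphi=\ln\varphi.$$

By (6), no release has two groups. Each entry of $x$ is within $0.2$ of the corresponding entry of $1219p$. Bounding the KL-divergence by the $\chi^2$-divergence in Proposition 1(a) gives $\Phi(x)>\ln\varphi-0.01>0$, so the table does have positive slack.

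## 6 Related Work

The first line of related work defines the models. Entropy and recursive diversity are due to Machanavajjhala et al. [10], as is closure under merging groups (compare Proposition 1(b)). The categories and weights are due to Sun, Li and Wang [15]. For several attributes, [10] proposes a stricter condition that treats the other sensitive attributes as part of the quasi-identifier. By closure under merging, it implies the entropy condition for each attribute separately. Our lower bound therefore also restricts such releases, but our upper bound does not provide them.

The second line studies the complexity of suppression. Xiao, Yi and Tao [17] give hardness and approximation results for frequency $l$-diversity. Blocki and Williams [2] prove hardness with three sensitive attributes. Dondi, Mauri and Zoppis [4] prove an $\Omega(\ln l)$ inapproximability bound, and Liang and Yuan [8] treat $t$-closeness. These results concern finding the best release, whereas ours concern how good that release can be. Ganta, Kasiviswanathan and Smith [5] observe large groups under diversity constraints experimentally.

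Several of our tools come from discrepancy theory. Spencer [14] showed that $d$ sets can be halved simultaneously with error $O(\sqrt d)$, and we use the partial colouring theorem of Lovett and Meka [9]. Repeated halving is standard for constructing approximating samples [12] and multicolourings [3]. Manurangsi and Suksompong [11] apply discrepancy to fair division among groups. The block argument in Lemma 1 follows Montgomery-Smith [13].

Entropy is not Lipschitz near a rare category, so these results do not by themselves determine $g(d,\delta)$. Estimate (3) limits the extra loss to the factor $\ln(e/(d\delta^2))$ when $d\delta^2\le1$, and Lemma 2 shows that this loss occurs.

## 7 Conclusion and future work

For fixed model parameters and small slack $\delta$, we determined the worst-case discernability of entropy $(l,\alpha)$-diversity with $d$ separately protected attributes, up to a constant factor. No extension of the top-down method of [15] can guarantee smaller groups, whatever its running time. For one attribute we also found the exact limit of $\delta\cdot\mathrm{Avg}(\delta)$.

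Several questions remain. We have not determined the worst-case average group size for $d\ge2$, nor whether $\xi(4,3)>1$. The true order of $\mathrm{Avg}(\delta)$ for $k=3$ and $l=2$ is also open. Finally, it would be useful to obtain the guarantee of Theorem 2 with groups whose QI values are close together.
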